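# A Task–Sample Trade-off for Efficient Meta-Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-safe reinforcement learning (Meta-SRL) aims to solve a constrained Markov decision process cheaply after seeing related tasks. In the CMDP-within-online framework, the guarantee in terms of the true task-similarity $D^*$ needs an oracle for optimal policies. Without the oracle, an inexactness term appears. We determine the cost of this inexactness for polynomial-time algorithms. With $S$ states, discount factor $\gamma$ and $T=S^\alpha$ tasks, we give an efficient algorithm that returns feasible policies and whose per-task sample cost scales with $S(D^{*2}+\gamma^{4\alpha})$. Under the sparse learning-parity-with-noise assumption, the term $\gamma^{4\alpha}$ is optimal up to factors polynomial in the effective horizon. Its origin is computational: it disappears after $O(S^3)$ tasks if running time is unrestricted. Our algorithm meta-learns a policy with memory. We show that learning a good stationary initialization is NP-hard for any polynomial number of tasks.

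## 1 Introduction

Meta-reinforcement learning uses earlier tasks to shorten learning on a new one. When each task is a constrained Markov decision process (CMDP), the learned policy must also be safe. Khattar et al. (2023) introduced the CMDP-within-online framework for this problem. Their task-similarity $D^{*2}$ is the average KL divergence from the optimal policies to one common initialization. When optimal policies are revealed after each task, their task-averaged regret after $M$ within-task steps tends to $\mathcal O(D^*/\sqrt M)$.

A learner only finds approximately optimal policies, and these can be far from the optimal ones. Khattar et al. control the resulting inexactness by tame geometry. Their bound involves a task-dependent modulus of continuity and the similarity of the learner's own outputs. This leaves the main question open: *can an efficient learner obtain the benefit of the true task-similarity, and after how many tasks?*

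We answer this question for tabular tasks with a simulator. Write $\varepsilon$ for the target optimality gap and $\xi$ for the safety margin of a baseline policy. Our contributions are:

1. **An oracle-free guarantee in the true task-similarity.** With $T=S^\alpha$ tasks, a polynomial-time algorithm returns feasible policies using about
$$\frac{1+S\,(D^{*2}+\gamma^{4\alpha})}{\xi^2\varepsilon^2}$$
samples per task, omitting action, horizon and logarithmic factors (Theorem 3.1). It needs no identifiability, curvature or definability assumption.

2. **A matching computational lower bound.** Under sparse LPN, every polynomial-time algorithm pays the term $\gamma^{4\alpha}$, however small the constant bounding $D^*$ (Theorem 3.2). For very similar tasks, the number of tasks needed to reach a per-task cost of $o(S)$ is therefore
$$T=S^{\frac{\log(1/(\xi\varepsilon))\pm O(1)}{2\log(1/\gamma)}}$$
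(Corollary 1). The horizon and the safety margin both enter the exponent. With the oracle, or with unrestricted computation, neither does (Lemma 1).

3. **The need for memory.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial number of tasks lets an efficient algorithm learn a good stationary initialization (Theorem 3.3).

The algorithm rests on two technical steps. First, we replace the unobservable KL loss by a value that can be estimated and is concave over initializations with memory. Second, we prove an exponential-weights bound for sampled soft Bellman sweeps, which lets early and late decisions be learned at different rates. Appendix A covers related work and the tools we borrow. Proofs are in Appendices B–F.

## 2 CMDP-within-online framework

### 2.1 CMDP and the simulator

**Model.** All tasks share $S$ states, $A\ge2$ actions and a discount factor $\gamma\in[1/2,1)$. Task $t$ has an initial distribution $\rho_t$, a kernel $P_t$, a reward $c_{t,0}$, and $p\geq 1$ costs $c_{t,i}$ with limits $d_{t,i}$. Rewards, costs and limits lie in $[0,1]$ and are known. During task $t$, one *simulator call* returns a sample from $\rho_t$ or from a chosen $P_t(\cdot|s,a)$.

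**Value function.** We use normalized values
$$J_{t,i}(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{h\ge0}\gamma^hc_{t,i}(s_h,a_h)\in[0,1].$$
Policies may depend on the history. A mixture of policies draws its component once, at time $0$.

**CMDP.** A policy is feasible if $J_{t,i}(\pi)\le d_{t,i}$ for $i=1,\dots,p$. The best feasible reward $J_t^*$ is attained by a stationary policy $\pi_t^*$ (Altman, 1999), whose discounted state distribution we denote by $\nu_t^*$. As is usual for zero-violation guarantees (Liu et al., 2021), we assume a safe baseline.

**Assumption 1.** Each task comes with a known policy $\pi_t^b$ such that $J_{t,i}(\pi_t^b)\le d_{t,i}-\xi$ for $i=1,\dots,p$, where $\xi\in(0,1]$.

### 2.2 Meta-SRL problem setup

A sequence of $T$ tasks is fixed in advance and presented one at a time. The learner returns a policy $\hat\pi_t$ for task $t$.

**Definition 1.** The task-averaged optimality gap (TAOG) and constraint violation (TACV) of Khattar et al. (2023) are
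$$\bar R_0=\frac1T\sum_t\mathbb E\big[J_t^*-J_{t,0}(\hat\pi_t)\big],\qquad \bar R_i=\frac1T\sum_t\mathbb E\big[J_{t,i}(\hat\pi_t)-d_{t,i}\big].$$
The *sample cost* $\bar N$ is the expected total number of simulator calls divided by $T$.

### 2.3 Task-similarity

The task-similarity is
$$D^{*2}=\min_{\phi\text{ stationary}}\ \frac1T\sum_t\mathbb E_{s\sim\nu_t^*}\big[D_{KL}(\pi_t^*(\cdot|s)\,|\,\phi(\cdot|s))\big].$$
If optimal policies are not unique, we take the most favorable choice. Khattar et al. take the least favorable one. Theorems 3.1 and 3.2 hold under both conventions.

The learner is given a bound $D\ge D^*$, and for the upper bounds we may assume $0<D^2\le\log A$. Fix $\varepsilon\in(0,1)$, put $\varepsilon_0=\varepsilon/20$, and fix $\delta\in(0,\varepsilon_0]$. The *effective horizon* $L$ is the least even integer with $\gamma^L\le\xi\varepsilon_0$. We write $\mathrm{poly}$ for a fixed polynomial in $A,L,1/\xi,1/\varepsilon,1/D$. The letters $c,C$ denote absolute positive constants.

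**Definition 2.** An algorithm has *inexactness $\mathcal E$* if, on every sequence with $D^*\le D$, each $\hat\pi_t$ is feasible with probability at least $1-\delta$, $\bar R_0\le\varepsilon$, and
$$\bar N\le\frac{CL}{\xi^2\varepsilon^2}\left(\log\frac p\delta+\frac{SA\,(D^2+\mathcal E)}{1-\gamma}\right).\tag{1}$$

Two idealized learners have no inexactness. The first is the counterpart of Lemma 1 of Khattar et al. (2023).

**Lemma 1.**

(a) Suppose that optimal policies witnessing $D^*\le D$, and their state distributions, are revealed after each task. Then a polynomial-time algorithm has $\mathcal E=0$ whenever $T\ge2$ and $TD^2\ge2SA\log(AT)+2$.

(b) Without this oracle, an algorithm with unrestricted running time has $\mathcal E=0$ whenever $T\ge S^3\,\mathrm{poly}$.

## 3 Provable guarantees for efficient Meta-SRL

### 3.1 Meta-initializations with memory

**The meta-objective.** We drop the task index when the task is fixed. Let $G\in\{0,\dots,L-1\}$ be an independent random time with $\Pr(G\ge h)=\gamma^h$ for $h<L$. Define $\tilde J_r(u)=\mathbb E_u\,r(s_G,a_G)$ and $\tilde J_i=\tilde J_{c_i}$. Coupling $G$ with a geometric time gives $|\tilde J_i-J_i|\le\gamma^L\le\xi\varepsilon_0$. The penalized value of a policy $u$ is
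$$U(u)=\tilde J_0(u)-\frac1\xi\max_{1\le i\le p}\big(\tilde J_i(u)-d_i\big)_+ .$$

A *node* at time $h$ is a sequence $g_h=(s_0,a_0,\dots,s_h)$. For a window of times $I$, put
$$\mathcal K^I(u|x)=\sum_{h\in I}\gamma^h\,\mathbb E_u\,D_{KL}\big(u(\cdot|g_h)\,|\,x(\cdot|g_h)\big).$$
Fix an even memory length $2\le\ell\le L$. An *initialization* $x$ is a history-dependent policy with positive probabilities for times $0,\dots,\ell-1$. With $K=D^2/(1-\gamma)$ and $\sigma=K/\varepsilon_0$, its meta-objective is
$$F(x)=\max_u\Big[U(u)-\tfrac1\sigma\,\mathcal K^{[0,\ell)}(u|x)\Big].\tag{2}$$
This is large whenever *some* good policy is close to $x$, so estimating it does not require identifying an optimal policy.

> **Algorithm 1: CMDP-within-online with memory.** For $t=1,\dots,T$:
>
> 1. Choose an initialization $\tilde x_t$ by follow-the-regularized-leader on the stored estimates $\hat F_{t'}$ (Appendix C).
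> 2. Run the primal-dual method of Appendix B from $\tilde x_t$. Estimate the violation of its output and mix in $\pi_t^b$ to obtain $\hat\pi_t$.
> 3. With a small probability $\chi$, estimate the model of task $t$ and store the plug-in estimate $\hat F_t$ of (2).

**Lemma 2 (Within-task guarantee).** From any initialization $x$, Step 2 returns a policy that is feasible with probability at least $1-\delta$ and satisfies $\mathbb EJ_0(\hat\pi)\ge F(x)-9\varepsilon_0$. Its expected number of calls satisfies (1) with $\mathcal E=\gamma^{2\ell}\log A$, and with $\mathcal E=0$ if $\ell=L$.

**Lemma 3 (Meta-level guarantee).** Suppose $D^*\le D$ and $T\ge S^{\ell/2+2}A^{3\ell}\,\mathrm{poly}$. Then Steps 1 and 3 use one call per task in expectation, and
$$\frac1T\sum_t\mathbb EF_t(\tilde x_t)\ge\frac1T\sum_tJ_t^*-8\varepsilon_0.\tag{3}$$

**Theorem 3.1.** If $T\ge S^{\ell/2+2}A^{3\ell}\,\mathrm{poly}$, then Algorithm 1 has inexactness $\mathcal E=\gamma^{2\ell}\log A$. Its running time is polynomial in $T$, $p$ and $\log(1/\delta)$.

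**Remark 1.** Each additional factor of $S$ in the number of tasks lets the meta-learner cover two more time steps. The remaining steps are learned from scratch in every task.

### 3.2 A matching lower bound

A *$k$-sparse equation* on $n$ variables consists of uniformly random distinct indices $i_0,\dots,i_{k-1}\in[n]$ and a label $b\in\{0,1\}$. Under the null distribution, the labels are independent and uniform. Under the planted distribution there is a uniform secret $z\in\{0,1\}^n$. Each label is then $z_{i_0}\oplus\dots\oplus z_{i_{k-1}}$, flipped independently with probability $\vartheta$.

**Assumption 2 (Sparse LPN).** For all constants $k\ge3$, $\vartheta\in(0,1/2)$ and $\alpha'<k/2$, every randomized polynomial-time algorithm given $O(n^{\alpha'})$ equations distinguishes the two distributions with advantage $o(1)$.

This is a standard assumption in the line of Feige (2002) and Alekhnovich (2003). It is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Below, a learner's running time includes the time to execute its policies.

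**Theorem 3.2.** Suppose Assumption 2 holds. Fix $\gamma\in[1/2,1)$, $\alpha\ge1$, $D>0$, $\xi\le1/16$ and $\varepsilon\le c\min\{1,\gamma^{2\alpha}/\xi\}$. For every polynomial-time learner and all large $S$, there are $T=\lceil S^\alpha\rceil$ tasks satisfying Assumption 1, with $A=2$, $p=1$ and $D^*\le D$, on which
$$\bar R_0\le\varepsilon\ \text{ and }\ \bar R_1\le\xi\varepsilon\qquad\Longrightarrow\qquad\bar N\ge\frac c\alpha\cdot\frac{S\,\gamma^{4\alpha}}{\xi^2\varepsilon^2}.$$
This remains true if, after each task, the learner is given a model of it that is accurate to $2^{-\Omega(S)}$.

**Remark 2.** Such a model yields a policy whose gap and violation are exponentially small, together with its state distribution. This information does not remove the lower bound, whereas exact optimal policies do, by Lemma 1(a). The hard tasks all have the same reward, cost, limit and baseline.

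**Corollary 1.** In the setting of Theorem 3.2, consider polynomial-time learners that guarantee $\bar R_0\le\varepsilon$ and $\bar R_1\le\xi\varepsilon$, and let $S\to\infty$.

(a) If $\alpha>3$ and $D\le\gamma^{2\alpha}$, the best worst-case sample cost satisfies
$$\frac c\alpha\ \le\ \bar N\Big/\frac{S\gamma^{4\alpha}}{\xi^2\varepsilon^2}\ \le\ \frac{CL}{1-\gamma}.$$

(b) Fix only $\gamma$, $\xi\le1/16$, $\varepsilon\le c$ and $0<D^2\le(1-\gamma)\xi^2\varepsilon_0^2$, and put
$$\alpha_\pm=\frac{\log(1/(\xi\varepsilon))\pm C}{2\log(1/\gamma)}.$$
For $\alpha\ge\alpha_+$, a sample cost independent of $S$ is achievable. For $1\le\alpha\le\alpha_-$, the sample cost is $\Omega(S)$.

### 3.3 Stationary initializations

Algorithm 1 learns a history-dependent initialization, although $D^*$ is defined through a stationary one. The next result explains why.

**Theorem 3.3.** Let $\gamma=1/2$ and $D>0$, and let $T$ be any polynomial in $S$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner can choose a stationary $\phi_t$ before each task so that
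$$\frac1T\sum_t\mathbb E\big[J_t^*-J_{t,0}(\phi_t)\big]\le\frac1{40}$$
on every sequence with $D^*\le D$.

By Pinsker's inequality, an initialization that is KL-close to a near-optimal policy is itself near-optimal. So the KL meta-loss of the original framework cannot always be made small efficiently, even when $D^*$ is arbitrarily small.

## 4 Conclusion and future directions

For efficient learners, the inexactness of Meta-SRL after $T$ tasks is $\gamma^{4\log T/\log S}$, up to horizon factors. Initializations with memory attain this rate.

The lower bounds are conditional on the stated complexity assumptions, and we do not claim that the $D^2$ term in (1) is optimal. Our algorithm needs a simulator and a bound on $D^*$, and its sample cost is averaged over tasks. Natural next steps are to close the horizon gap in Corollary 1(a) and to obtain the same trade-off from safely collected trajectories.

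## Appendix

## A Related work

**Meta-learning and safe RL.** Khattar et al. (2023) build on the regret-upper-bound analysis of Khodak et al. (2019). Denevi et al. (2019) use a regularized within-task optimum as a convex meta-loss in supervised learning, and (2) follows that idea. For bandits, Khodak et al. (2023) obtain guarantees in terms of estimated optima, and in terms of true optima under a gap condition. Xu and Zhu (2025) study safe meta-RL with anytime safety. For a single CMDP with one constraint, Vaswani et al. (2022) show that strict feasibility costs $\tilde\Theta\big(SA/((1-\gamma)\xi^2\varepsilon^2)\big)$ calls in our normalization.

**Hardness.** Malik et al. (2021) prove query lower bounds for similar tasks on exponentially large state spaces. Our tasks are small, and each is easy on its own. Encoding a parity in changing transitions is due to Abbasi-Yadkori et al. (2013), who relate adversarial MDPs to noisy parity. Our construction adds parallel sparse parities, a constraint and hidden tie-breaking, and it applies to learners that adapt within each task. Trade-offs between data and computation based on random constraint satisfaction appear in Daniely et al. (2013) and Barak and Moitra (2016). Theorem 3.3 is related to the inapproximability of memoryless POMDP policies (Lusena et al., 2001). We know of no earlier determination of the number of tasks needed for efficient meta-RL under policy similarity.

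**Tools.** The sequence form is from game theory (von Stengel, 1996). The log-determinant regularizer, and folding an $\ell$-tuple into two halves, are due to Christiano (2014). Exponential weights, be-the-leader and label-efficient subsampling are standard (Cesa-Bianchi and Lugosi, 2006). Our sweep is a backward form of dynamic policy programming (Azar et al., 2012). Kozuno et al. (2022) and Barua and Khodadadian (2026) prove minimax guarantees for related updates on a single unconstrained MDP.

## B Proof of Lemma 2

### B.1 One sweep

Fix a policy $y$, a reward $r$ with values in an interval of length $R$, a window $I=[i,j)\subseteq[0,L)$ and a step size $\eta>0$.

A *sweep* draws, independently for each time $h<L-1$, a successor $\omega_h(s,a)\sim P(\cdot|s,a)$ for every pair, and a coin that says "stop" with probability $1-\gamma$. The coin at time $L-1$ always says "stop". A sweep costs at most $SAL$ calls.

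For $h=L-1,\dots,i$ and each node $g$ at time $h$ ending in $s$, define
$$q(g,a)=\begin{cases}r(s,a)&\text{if coin }h\text{ says stop},\\ v(g,a,\omega_h(s,a))&\text{otherwise,}\end{cases}
\qquad
v(g)=\begin{cases}\sum_ay(a|g)\,q(g,a)&h\ge j,\\ \frac1\eta\log\sum_ay(a|g)\,e^{\eta q(g,a)}&h<j.\end{cases}$$
The updated policy is $y'(a|g)=y(a|g)e^{\eta(q(g,a)-v(g))}$ at times in $I$, and equals $y$ elsewhere. Let $u\circ_hy$ be the policy that follows $u$ before time $h$ and $y$ from then on.

**Lemma 4.** For every policy $u$,
$$\mathcal K^I(u|y)-\mathbb E\,\mathcal K^I(u|y')\ \ge\ \eta\big[\tilde J_r(u\circ_jy)-\tilde J_r(u\circ_iy)\big]-\gamma^i\eta^2R^2/8 .$$

*Proof.* Let $V^y(g)=\mathbb E_y[r(s_G,a_G)\mid g_h=g,\ G\ge h]$. Let $\bar q,\bar v$ be the expectations of $q,v$ over the sweep. The function $v$ at time $h+1$ is independent of the draws at time $h$. Hence
$$\bar q(g,a)=(1-\gamma)\,r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,\bar v(g,a,s')$$
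for $h<L-1$, and $\bar q=r$ for $h=L-1$. In particular $\bar v=V^y$ at times $h\ge j$. Substituting this relation and telescoping gives
$$\mathcal K^I(u|y)-\mathbb E\,\mathcal K^I(u|y')=\eta\sum_{h\in I}\gamma^h\,\mathbb E_u\big[\bar q(g_h,a_h)-\bar v(g_h)\big]=\eta\gamma^i\,\mathbb E_u\big[V^{u\circ_jy}(g_i)-\bar v(g_i)\big].\tag{4}$$

Fix a node $g$ at time $i$. Walk from $g$ along the sampled successors, with actions drawn from $y$, until a coin says stop or time $j$ is reached. Let $Y$ be the current reward in the first case and $v(g_j)$ in the second. Backward induction gives $e^{\eta v(g)}=\mathbb E[e^{\eta Y}\mid\text{sweep}]$.

The draws at different times are independent. So, unconditionally, the walk is a true trajectory of $y$, and $\mathbb EY=V^y(g)$. Also, $Y$ lies in the same interval as $r$. Jensen's inequality and Hoeffding's lemma give
$$\bar v(g)\le\tfrac1\eta\log\mathbb Ee^{\eta Y}\le V^y(g)+\eta R^2/8 .$$
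Insert this in (4), and use $\gamma^i\,\mathbb E_u[V^{u\circ_jy}(g_i)-V^y(g_i)]=\tilde J_r(u\circ_jy)-\tilde J_r(u\circ_iy)$. ∎

### B.2 The primal-dual method

We use two windows, omitting the second and setting $M_2=0$ if $\ell=L$:
$$I_1=[0,\ell),\quad\eta_1=\xi^2\varepsilon_0,\quad M_1=\frac K{\xi^2\varepsilon_0^2};\qquad I_2=[\ell,L),\quad\eta_2=\frac{\xi^2\varepsilon_0}{\gamma^{\ell}},\quad M_2=\frac{\gamma^{2\ell}\log A}{(1-\gamma)\xi^2\varepsilon_0^2}.$$
Let $M=\lceil M_1+M_2+2\log(p+1)/(\xi\varepsilon_0)^2\rceil$ and $\zeta=\sqrt{2\log(p+1)/M}$. Start from the policy $y_1$ that equals $x$ on $I_1$ and is uniform afterwards. In round $m=1,\dots,M$:

1. Let $\lambda_m$ be the distribution on $\{0,\dots,p\}$ with $\lambda_{m,i}\propto\exp(\zeta\sum_{m'<m}\hat c_{m',i})$. Put $r_m=c_0-\frac1\xi\sum_{i\ge1}\lambda_{m,i}(c_i-d_i)$.
2. From a fresh rollout of $y_m$, record $\hat c_{m,i}=c_i(s_G,a_G)-d_i$ for $i\ge1$. Put $\hat c_{m,0}=0$.
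3. For $w=1,2$, with probability $M_w/M$, update the window $I_w$ by a sweep computed from $(y_m,r_m,\eta_w)$. Call the result $y_{m+1}$.

Let $\bar y$ be the uniform mixture of $y_1,\dots,y_M$.

**Primal bound.** The reward $r_m$ has range at most $R=2/\xi$, so $\gamma^i\eta_wR^2/8=\varepsilon_0/2$ for both windows. The quantity $\mathcal K^{I_w}(u|y)$ depends on $y$ only through the window $I_w$. Apply Lemma 4 conditionally on the past, sum over $m$, divide by $M_w\eta_w$, and add the two windows. Since $u\circ_0y=y$ and $\tilde J_r(u\circ_Ly)=\tilde J_r(u)$, we get
$$\frac1M\sum_m\mathbb E\big[\tilde J_{r_m}(u)-\tilde J_{r_m}(y_m)\big]\le\sum_w\left(\frac{\mathcal K^{I_w}(u|y_1)}{M_w\eta_w}+\frac{\varepsilon_0}2\right)\le\frac{\mathcal K^{I_1}(u|x)}\sigma+2\varepsilon_0.\tag{5}$$
The last step uses $M_1\eta_1=\sigma$ and $\mathcal K^{I_2}(u|y_1)\le\gamma^\ell\log A/(1-\gamma)=M_2\eta_2\varepsilon_0$.

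**Dual bound.** Exponential weights on gains in $[-1,1]$ satisfies
$$\frac1M\sum_m\langle\lambda_m,\hat c_m\rangle\ge\max_i\frac1M\sum_m\hat c_{m,i}-\sqrt{\frac{2\log(p+1)}M},$$
and the last term is at most $\xi\varepsilon_0$. For $i\ge1$, the variable $\hat c_{m,i}$ has conditional mean $\tilde J_i(y_m)-d_i$ and lies in an interval of length $1$. By the Azuma–Hoeffding maximal inequality, replacing these variables by their conditional means raises the expected maximum by at most $\sqrt{\log(p+1)/(2M)}\le\xi\varepsilon_0/2$. Therefore
$$\frac1M\sum_m\mathbb E\tilde J_{r_m}(y_m)\le\mathbb EU(\bar y)+\tfrac32\varepsilon_0 .$$
Since $\tilde J_{r_m}(u)\ge U(u)$, combining this with (5) and maximizing over $u$ gives
$$\mathbb EU(\bar y)\ge F(x)-4\varepsilon_0.\tag{6}$$

### B.3 Removing the violation

Use $\lceil\log(2p/\delta)/(2\xi^2\varepsilon_0^2)\rceil$ fresh rollouts to form estimates $\hat J_i$ of $\tilde J_i(\bar y)$. With probability at least $1-\delta$, all are accurate to $\xi\varepsilon_0$. Put $\hat v=\max_i(\hat J_i-d_i)_++2\xi\varepsilon_0$ and $\kappa=\min\{1,\hat v/\xi\}$. Return the mixture $\hat\pi$ with weight $\kappa$ on $\pi^b$ and $1-\kappa$ on $\bar y$.

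Suppose the estimates are accurate. Then $J_i(\bar y)-d_i\le\hat v$, so
$$J_i(\hat\pi)-d_i\le(1-\kappa)\hat v-\kappa\xi\le0 .$$
Moreover $\hat v\le\max_i(\tilde J_i(\bar y)-d_i)_++3\xi\varepsilon_0$, so $J_0(\hat\pi)\ge J_0(\bar y)-\kappa\ge U(\bar y)-4\varepsilon_0$. If the estimates are not accurate, we still have $J_0(\hat\pi)\ge0\ge U(\bar y)-1$. With (6) and $\delta\le\varepsilon_0$, this gives $\mathbb EJ_0(\hat\pi)\ge F(x)-9\varepsilon_0$.

Each rollout costs at most $L$ calls, and the expected number of sweeps is $M_1+M_2$. This gives (1). ∎

## C Proof of Lemma 3

### C.1 Concavity of the meta-objective

For a history $\tau=(s_0,a_0,\dots,s_h,a_h)$, let $x[\tau]=\prod_{h'\le h}x(a_{h'}|g_{h'})$. These vectors, the *sequence forms* of policies, are exactly the nonnegative solutions of
$$x[\emptyset]=1,\qquad\sum_ax[\tau,s,a]=x[\tau]\quad\text{for all }\tau,s .$$
This polytope does not depend on the task.

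Each $\tilde J_i(u)$ is linear in $u[\cdot]$, so $U$ is concave. If $\tau$ is the history up to time $\min\{G,\ell-1\}$, then
$$\mathcal K^{[0,\ell)}(u|x)=\mathbb E_u\log\frac{u[\tau]}{x[\tau]}=\sum_\tau w_\tau\,u[\tau]\log\frac{u[\tau]}{x[\tau]},\tag{7}$$
where the weights $w_\tau\ge0$ do not depend on $u$ or $x$. This expression is jointly convex in $(u,x)$. Hence $F$ is concave in $x[\cdot]$.

Let $\beta=\min\{1,K\}/2$. For a history with $j$ actions, define the smoothing $\tilde x[\tau]=(1-\beta)x[\tau]+\beta A^{-j}$. Such an entry is at least $\beta A^{-j}$, and $x[\tau]$ is a sum of $A^{\ell-j}$ entries of full length $\ell$. By (7), the map $x\mapsto F(\tilde x)$ is therefore $B$-Lipschitz in the maximum norm of the full-length entries, with $B=A^\ell/(\beta\sigma)$.

Let $\phi$ attain $D^*$. Since $\pi_t^*$ is feasible, $U_t(\pi_t^*)\ge J_t^*-2\varepsilon_0$. Since $\tilde\phi[\tau]\ge(1-\beta)\phi[\tau]$, the average of $\mathcal K_t^{[0,\ell)}(\pi_t^*|\tilde\phi)$ over tasks is at most $K+2\beta\le2K$. Thus
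$$\frac1T\sum_tF_t(\tilde\phi)\ge\frac1T\sum_tJ_t^*-4\varepsilon_0.\tag{8}$$

### C.2 Estimating the meta-objective

Draw $n_0$ samples from $\rho$ and from every $P(\cdot|s,a)$. Let $\hat F$ be (2) for the empirical model. It has the same concavity and Lipschitz properties as $F$.

Let $e$ be the largest total variation error among the $SA+1$ empirical distributions. The sub-Gaussian maximal inequality over $2^S(SA+1)$ events gives $\mathbb Ee\le\sqrt{(S+\log(SA+1))/(2n_0)}$. For every policy, the $L$-step trajectory laws in the two models are within $Le$ in total variation.

The divergence $\mathcal K^{[0,\ell)}(u|\tilde x)$ is the expectation of $\log(1/\tilde x[\tau])$ minus the sum of the action entropies of $u$ along $\tau$. This variable lies in $[-\ell\log A,\ \ell\log A+\log(1/\beta)]$. Hence
$$\sup_x|\hat F(\tilde x)-F(\tilde x)|\le LWe,\qquad W=\frac2\xi+\frac{2\ell\log A+\log(1/\beta)}\sigma .$$
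Take $n_0=\lceil(LW/\varepsilon_0)^2(S+\log(SA+1))\rceil$, so that the expected supremum is at most $\varepsilon_0$. Take $\chi=1/((SA+1)n_0)$. Step 3 then costs one call in expectation, and $1/\chi\le S^2\,\mathrm{poly}$.

### C.3 Regret of the meta-update

Split each full-length history into two halves, $\tau=(\tau',\tau'')$, and let $N_\ell=2(SA)^{\ell/2}$. Let $\mathcal X$ be the set of positive semidefinite $N_\ell\times N_\ell$ matrices $X$ whose diagonal entries are at most $1$ and whose upper-right block is $(x[\tau',\tau''])$ for some sequence form $x$. This set is convex, and $X$ determines $x$.

A stationary policy satisfies $\phi[\tau',\tau'']=\phi[\tau']\phi[\tau'']$. So it is represented in $\mathcal X$ by $bb^\top$, where $b$ stacks two copies of the vector $(\phi[\tau'])_{\tau'}$.

Let $\Psi(X)=-\log\det(\mathrm I+X)$, which takes values in $[-N_\ell,0]$ on $\mathcal X$. Put $Z=\mathrm I+X$. For a symmetric direction $E$ and any entry $(a,a')$, Cauchy–Schwarz gives
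$$\nabla^2\Psi(X)[E,E]=\|Z^{-1/2}EZ^{-1/2}\|_F^2\ge\frac{E_{aa'}^2}{Z_{aa}Z_{a'a'}}\ge\frac{E_{aa'}^2}4 .$$
So $\Psi$ is $\frac14$-strongly convex in the entrywise maximum norm.

Let $\mathbf 1_t$ indicate that Step 3 stores an estimate of task $t$. Step 1 computes
$$X_t=\arg\max_{X\in\mathcal X}\ \sum_{t'<t}\mathbf 1_{t'}\hat F_{t'}(\tilde x)-\Psi(X)/\eta_0\tag{9}$$
and uses the corresponding $\tilde x_t$. Strong convexity gives $\|X_{t+1}-X_t\|_\infty\le4\eta_0B\,\mathbf 1_t$. The be-the-leader inequality then yields
$$\sum_t\mathbf 1_t\big[\hat F_t(\tilde\phi)-\hat F_t(\tilde x_t)\big]\le\frac{N_\ell}{\eta_0}+4\eta_0B^2\sum_t\mathbf 1_t .$$
The coin $\mathbf 1_t$ is independent of $X_t$ and of the samples defining $\hat F_t$. Set $\eta_0=\sqrt{N_\ell/(4B^2\chi T)}$, take expectations and divide by $\chi T$:
$$\frac1T\sum_t\mathbb E\big[F_t(\tilde\phi)-F_t(\tilde x_t)\big]\le2\varepsilon_0+4B\sqrt{\frac{N_\ell}{\chi T}}.\tag{10}$$
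The last term is at most $\varepsilon_0$ once $T\ge16B^2N_\ell/(\chi\varepsilon_0^2)$, and this quantity is at most $S^{\ell/2+2}A^{3\ell}\,\mathrm{poly}$. Computing $X_t$ only to within $\varepsilon_0/B$ loses a further $\varepsilon_0$. Together with (8), this proves (3). ∎

## D Proofs of Theorem 3.1 and Lemma 1

**Proof of Theorem 3.1.** Lemmas 2 and 3 give feasibility, the sample bound, and $\bar R_0\le17\varepsilon_0\le\varepsilon$. It remains to bound the running time. Note that $(SA)^\ell\le T^2$.

At times $h\ge\ell$, the iterates $y_m$ and the sweep values depend only on $h$ and the current state. So a sweep takes time polynomial in $(SA)^\ell$ and $L$.

In (2), the part of $u$ from time $\ell$ onward matters only through its time-indexed occupancy measures. These are characterized by linear flow equations whose input is linear in the sequence form of the first $\ell$ steps. Thus (9), maximized jointly over $X$ and one $u$ per stored task, is an explicit bounded convex program of polynomial size. The ellipsoid method solves it to inverse-polynomial accuracy in value. By strong convexity, this gives the required accuracy in $X_t$. ∎

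**Proof of Lemma 1(a).** Take $\ell=L$. Put $\mu_t(s,a)=\nu_t^*(s)\pi_t^*(a|s)$ and $C_t=1+\sum_{t'\le t}\mu_{t'}$. Initialize task $t$ with $\phi_t(a|s)\propto C_{t-1}(s,a)$.

Let $f_t(\phi)=-\sum_{s,a}\mu_t(s,a)\log\phi(a|s)$ and $f_0(\phi)=-\sum_{s,a}\log\phi(a|s)$. Then $\phi_{t+1}$ minimizes $f_0+\dots+f_t$, and
$$\sum_t\big[f_t(\phi_t)-f_t(\phi_{t+1})\big]\le\sum_t\sum_{s,a}\log\frac{C_t(s,a)}{C_{t-1}(s,a)}\le SA\log(1+T).$$
Apply be-the-leader with the comparator $(1-1/T)\phi+1/(AT)$, where $\phi$ witnesses $D^*\le D$. This gives
$$\sum_t\big[f_t(\phi_t)-f_t(\phi)\big]\le2SA\log(AT)+2\le TD^2 .$$
So the average of $\mathcal K_t^{[0,L)}(\pi_t^*|\phi_t)$ is at most $2K$, and (3) holds for the initializations $\phi_t$. Lemma 2 completes the guarantee. All iterates depend only on the time and the current state, so the running time is polynomial. ∎

**Proof of Lemma 1(b).** Take $\ell=L$ and $Q=\lceil A/D^2\rceil$. Consider the at most $(Q+1)^{SA}$ stationary policies of the form $\phi'(a|s)\propto\lceil Q\phi(a|s)\rceil$. Rounding gives $\phi'\ge\phi/(1+D^2)$. So one of these policies satisfies (8) with $5\varepsilon_0$ in place of $4\varepsilon_0$.

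Replace (9) by exponential weights over the smoothed grid policies, with gains $\mathbf 1_t\hat F_t(\tilde\phi')$. Since $\hat F_t\in[-1/\xi,1]$, the last term of (10) becomes $\xi^{-1}\sqrt{2SA\log(Q+1)/(\chi T)}$. It is at most $\varepsilon_0$ for $T\ge S^3\,\mathrm{poly}$. So (3) holds, and Lemma 2 applies. ∎

## E Proofs of Theorem 3.2 and Corollary 1

Suppose that a learner violates Theorem 3.2 for infinitely many $S$. That is, on every admissible sequence it meets both accuracy requirements with $\bar N$ below the stated bound. Put
$$k=\lfloor2\alpha\rfloor+3,\qquad\Delta=180\,\xi\varepsilon/\gamma^{k+1}.$$
For small $c$ we have $\Delta\le1/4$ and $\gamma^k\Delta\le\xi$. Along a subsequence, $S$ equals $2kn+4$ plus a fixed number of unreachable padding states. Let $m=\lfloor n/4\rfloor$. All $o(1)$ terms refer to $n\to\infty$.

### E.1 The tasks

**Equations.** For each task, scan $2^kn$ fresh equations. Keep an equation if, at every position $h$, its index differs from the position-$h$ indices of those already kept. Stop after keeping $m$ equations $(i_0^j,\dots,i_{k-1}^j,b^j)$.

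Each scanned equation is kept with conditional probability at least $2^{-k}$. So all $T$ scans succeed with probability $1-o(1)$. The selection ignores the labels. In total we use $O(n^{\alpha+1})$ equations, and $\alpha+1<k/2$.

**Dynamics.** The states are $\mathsf{start}$, three absorbing states $\mathsf{go},\mathsf{good},\mathsf{bad}$, and the triples $(h,i,e)$ with $0\le h<k$, $i\in[n]$, $e\in\{0,1\}$. The initial distribution has mass $1/2$ on $\mathsf{start}$ and $1/(2m)$ on each $(0,i_0^j,0)$.

- At $\mathsf{start}$, action $1$ leads to $\mathsf{go}$ and action $0$ to $\mathsf{good}$.
- For $h<k-1$, action $a$ leads from $(h,i_h^j,e)$ to $(h+1,i_{h+1}^j,e\oplus a)$. The states $(h,i_h^j,e)$, $0\le h<k$, form *chain $j$*.
- From $(k-1,i_{k-1}^j,e)$, action $a$ leads to $\mathsf{bad}$ with probability $\frac12-\Delta$ if $e\oplus a=b^j$, and $\frac12+\Delta$ otherwise. The remaining probability goes to $\mathsf{good}$.
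- All other non-absorbing states lead to $\mathsf{good}$.

Call this model $\mathcal M_t^0$. In the planted case, the actual task $\mathcal M_t$ has one more feature. At a chain state $(h,i,e)$, the action $a\ne z_i$ is diverted to $\mathsf{bad}$ with probability $\iota=2^{-n}$. Values in the two models differ by at most $k\iota$. The model shown to the learner after task $t$ is $\mathcal M_t^0$.

**Reward and cost.** Let $c_0(\mathsf{go},0)=1$, with $c_0=0$ elsewhere. Let $c'(\mathsf{bad},0)=1/2$ and $c'(s,1)=1$ at the three absorbing states, with $c'=0$ elsewhere. Set
$$c_1=\frac{8\xi}\gamma c_0+c'\in[0,1],\qquad d_1=e_0+2\xi,\qquad e_0=\frac{\gamma^k}4\Big(\frac12-\Delta\Big).$$
The baseline always plays $0$. Its cost is at most $e_0+\gamma^k\Delta/2+k\iota\le d_1-\xi$, so Assumption 1 holds.

### E.2 The planted tasks are similar

Let $J'$ be the value of $c'$ in $\mathcal M_t$. Its minimum $J'_{\min}$ lies in $[e_0,e_0+\iota]$ and is attainable with any choice at $\mathsf{start}$. The constraint reads $\frac{8\xi}\gamma J_0+J'\le d_1$. Hence
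$$J_t^*=\frac\gamma{8\xi}(d_1-J'_{\min}).\tag{11}$$
Every optimal policy minimizes $J'$ and plays action $1$ at $\mathsf{start}$ with probability $(d_1-J'_{\min})/(4\xi)=\frac12-o(1)$.

Minimizing $J'$ forces action $0$ at absorbing states. Since $\iota=o(1)$, it also forces the actions along chain $j$ to have parity $b^j$. Given this parity, a first deviation from $z$ at time $h$ adds at least
$$\frac\iota2\Big(\gamma^{h+1}-\gamma^k\big(\tfrac12-\Delta\big)\Big)$$
to the value of $c'$ from the start of the chain, with equality if it is the only deviation. This amount is positive and strictly decreasing in $h$. So every optimal policy follows $z$, except that it flips the last action of each chain whose label was flipped.

Let $\phi$ be uniform at $\mathsf{start}$ and play $0$ at absorbing states. At $(h,i,e)$, let it play $z_i$ surely if $h<k-1$, and with probability $1-\vartheta$ if $h=k-1$. With probability $1-o(1)$, at most a $2\vartheta$ fraction of the $Tm$ labels is flipped. Then, for every choice of optimal policies,
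$$D^{*2}\le2\vartheta+2\vartheta\log(1/\vartheta)+o(1).$$
Choose the constant $\vartheta$ so that this is below $D^2$.

### E.3 An accurate learner predicts labels

Let $w_t(\pi)$ be the probability that $\pi$, run in $\mathcal M_t^0$ along a uniformly random chain $j$, produces a parity different from $b^j$. Then $J'(\pi)\ge e_0+\gamma^k\Delta\,w_t(\pi)/2-k\iota$. By (11),
$$J_t^*-J_0(\pi)+\frac\gamma{8\xi}\big(J_1(\pi)-d_1\big)=\frac\gamma{8\xi}\big(J'(\pi)-J'_{\min}\big)\ge\frac{\gamma^{k+1}\Delta}{16\xi}\,w_t(\pi)-o(1).$$
For $\pi=\hat\pi_t$, the left side has expected task average at most $\frac98\varepsilon$. The coefficient on the right is $\frac{45}4\varepsilon$. So, in the planted case,
$$\frac1T\sum_t\mathbb E\,w_t(\hat\pi_t)\le\frac1{10}+o(1).\tag{12}$$

### E.4 The distinguisher

Given the equations, run the learner on the models $\mathcal M_t^0$, which can be simulated without knowing $z$. Reject if a scan fails or the learner exceeds its time bound. Choose $t$ and $j$ uniformly, and let $N_0=1/(200\Delta^2)$. Accept if both of the following hold:

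- during task $t$, the learner made at most $N_0$ calls at the last layer of chain $j$;
- one run of $\hat\pi_t$ along chain $j$ has parity $b^j$.

*Planted case.* The learner makes polynomially many calls. So its runs on $(\mathcal M_t^0)$ and $(\mathcal M_t)$ can be coupled to agree with probability $1-o(1)$. We have $m\ge S/(10k)$, $k\le5\alpha$ and $\gamma^{2k+2}\ge\gamma^{4\alpha}/256$. For small $c$, the supposed sample bound therefore gives $\bar N\le mN_0/10$. By Markov's inequality and (12), the test accepts with probability at least $0.8-o(1)$.

*Null case.* Condition on all equation data other than the label $b^j$ of task $t$, which is uniform. Until it returns $\hat\pi_t$, the learner sees this label only through calls at the last layer of chain $j$. For each such call, the indicator of $\mathsf{bad}$, added modulo $2$ to $e\oplus a$, is an independent bit equal to $b^j$ with probability $\frac12+\Delta$.

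Acceptance thus requires guessing $b^j$ from at most $N_0$ such bits. The KL divergence per bit between the two values of the label is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By Pinsker's inequality, the test accepts with probability at most $\frac12(1+\sqrt{8\Delta^2N_0})=0.6$.

The advantage is at least $0.2-o(1)$, contradicting Assumption 2. This proves Theorem 3.2. ∎

### E.5 Proof of Corollary 1

Both lower bounds follow from Theorem 3.2. For the upper bounds take $\delta=\xi\varepsilon_0$, so that $\bar R_1\le\delta\le\xi\varepsilon$.

(a) Take $\ell=2\lceil\alpha\rceil-6$. Since $\gamma^L\le\xi\varepsilon_0\le\gamma^{2\alpha}$, we have $2\le\ell\le L$. Also $\ell/2+2<\alpha$ and $\gamma^{2\ell}\le2^{12}\gamma^{4\alpha}$. Theorem 3.1 applies for large $S$.

(b) Take $\ell=L$. For large $C$ we have $\alpha_+>L/2+2$, so Lemma 3 applies for large $S$. Here $\sigma\le\xi^2\varepsilon_0$. By (7) and Pinsker's inequality, with $\mathcal K=\mathcal K^{[0,L)}(u|x)$,
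$$U(u)-U(x)\le\frac2\xi\sqrt{\mathcal K/2}\le\frac{\mathcal K}\sigma+\frac\sigma{2\xi^2}\le\frac{\mathcal K}\sigma+\frac{\varepsilon_0}2 .$$
So (6) already holds with $\bar y=x$, and the primal-dual method can be skipped. The remaining sample cost does not depend on $S$. ∎

## F Proof of Theorem 3.3

We use the following theorem of Håstad (2001). Fix $\vartheta\in(0,1/4)$, and consider systems of linear equations modulo $2$ with exactly three variables per equation. It is NP-hard to distinguish systems in which some assignment satisfies a $1-\vartheta$ fraction of the equations from systems in which no assignment satisfies more than a $\frac12+\vartheta$ fraction.

Given a system, use the states $(i,e)$, for variables $i$ and bits $e$, and two absorbing states with rewards $1$ and $0$. All other rewards are $0$, and the constraint is vacuous. Each task independently draws an equation $z_{i_1}\oplus z_{i_2}\oplus z_{i_3}=b$ and uniform bits $e_1,e_2,e_3$. It starts at $(i_1,e_1)$.

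- For $h=1,2$, action $a$ leads from $(i_h,e)$ to $(i_{h+1},e\oplus a\oplus e_h\oplus e_{h+1})$.
- From $(i_3,e)$, action $a$ leads to the rewarding state if $e\oplus a\oplus e_3=b$.
- All other transitions from non-absorbing states lead to the zero-reward state.

The value of a policy is $1/8$ times the probability that its three actions satisfy the equation. In particular $J_t^*=1/8$.

Suppose some assignment satisfies a $1-\vartheta$ fraction. An optimal policy follows it and flips the last action when the equation is violated. Comparing with the policy that follows the assignment with probability $1-\vartheta$ at each state gives $\mathbb ED^{*2}\le\vartheta(2+\log(1/\vartheta))$. For small $\vartheta$, Markov's inequality gives $D^*\le D$ with probability at least $0.99$. The supposed learner's policies $\phi_t$ then satisfy their equations with average probability at least $0.99\,(1-8/40)>0.79$.

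Now suppose no assignment satisfies more than a $\frac12+\vartheta$ fraction. The policy $\phi_t$ is independent of task $t$. At each step, the second state coordinate is uniform and independent of the past, because it contains a fresh bit $e_h$. So, given $\phi_t$ and the equation, the three actions are independent, and the action at variable $i$ equals $1$ with probability $\frac12\big(\phi_t(1|i,0)+\phi_t(1|i,1)\big)$. They are distributed as the values of a random assignment that does not depend on the equation. The success probability is therefore at most $\frac12+\vartheta<0.75$.

Repeated simulation distinguishes the two cases in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
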